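# How Good Apart? The Limits of Independent Dimensionality Reduction for a Gaussian Spike Shared by Undersampled Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal shared by two high-dimensional variables is often sought by compressing each variable first and correlating the results afterwards. We find the best threshold this strategy can reach in the rank-one latent feature model with Gaussian white noise and isotropic priors. Both dimensions are proportional to, and at least, the number of samples $T$, and the signal is below the Baik–Ben Arous–Péché threshold in each variable. The code of one variable may be any measurable function of its data. The code of the other may be any linear projection chosen from its self covariance. The two codes are compared through their cross covariance. We assign each code a strength $s$ and prove that a spectral method detects and reconstructs the signal if $s_Xs_Y>1$, while no method does if $s_Xs_Y<1$. For every code dimension, a strongest code consists of principal components taken from the two ends of the spectrum. Hence a nonlinear code does not lower the threshold, $o(T)$ dimensions never suffice, and discarding any fixed fraction of the components has a cost. We also give an example in which PCA to fewer than $T/40$ components, followed by CCA, succeeds while the self, joint, and cross covariances show no outlier.

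## I. Introduction

Experiments that record two large sets of variables, such as neural activity and behavior, often have fewer samples than features. A common response is *independent dimensionality reduction* (IDR). Each variable is compressed without using the pairing between them, and the two codes are then related by regression or canonical correlation analysis (CCA) [2, 3]. The alternative is *simultaneous dimensionality reduction* (SDR), for example partial least squares or principal component analysis (PCA) of the concatenated data.

The two strategies can be compared in the latent feature model,
$$
\mathbf X=\mathbf R_X+a\sqrt T\,u\,v_x^\top,\qquad \mathbf Y=\mathbf R_Y+b\sqrt T\,u\,v_y^\top . \tag{1}
$$
Here $\mathbf R_X$ and $\mathbf R_Y$ are standard Gaussian matrices of sizes $T\times N_X$ and $T\times N_Y$, and the unit vector $u$ holds the samples of the latent variable. Define
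$$
q_X=N_X/T,\quad q_Y=N_Y/T,\quad \theta_X=a^2/\sqrt{q_X},\quad \theta_Y=b^2/\sqrt{q_Y}.
$$
The self covariance $\mathbf C_X=\mathbf X^\top\mathbf X/T$ has an outlier only if $\theta_X>1$. This is the Baik–Ben Arous–Péché (BBP) transition [4].

Swain, Ridout, and Nemenman [1] showed, in an additive approximation to Eq. (1), that the joint and cross covariances detect the signal before both self covariances do. They concluded that SDR should be preferred to IDR, and they asked whether this remains true for nonlinear compression.

The SDR side is now well understood. The cross-covariance threshold for Eq. (1) was found in Ref. [5]. An optimally weighted joint PCA succeeds when
$$
\theta_X^2+\theta_Y^2>1 \tag{2}
$$
[6, 7]. Optimal thresholds were studied further in Refs. [8, 9], and Ref. [10] proves a matching lower bound for equal dimensions. On the IDR side, Ref. [6] shows that an optimally weighted combination of the leading singular vectors fails when both variables are below their BBP thresholds. However, Refs. [1, 6] analyze one encoder, PCA, with a bounded number of components. They do not say what a larger or a better code could do.

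Here we optimize over the codes themselves, for undersampled variables that are both below their BBP thresholds. We allow an arbitrary code for $X$ and an arbitrary covariance-based projection for $Y$. We show that the failure of IDR found in Ref. [1] extends to all such schemes with $o(T)$ dimensions, whatever is done with the cross covariance of the codes. For codes with $\kappa T$ dimensions, we find the exact threshold and a code that attains it. We end with an example in which IDR outperforms both SDR methods of Ref. [1].

## II. Models

In Eq. (1), we take $u$ uniform on the unit sphere, $v_x\sim\mathcal N(0,I/N_X)$, and $v_y\sim\mathcal N(0,I/N_Y)$, all independent of each other and of the noise. Throughout, $T\to\infty$ with
$$
q_X,q_Y\ge1,\qquad 0<\theta_X,\theta_Y<1 \tag{3}
$$
fixed and known. In the *null model*, $\mathbf Y$ is generated with an independent copy of $u$. Each variable then keeps its own structure, but nothing is shared.

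A *reduction scheme* chooses a $T\times k_X$ matrix $\Phi$ and an $N_Y\times k_Y$ matrix $W$. Both may be arbitrary measurable functions of $\mathbf X$, $\mathbf C_Y$, and an independent random seed. The codes are $\Phi$ and $\mathbf YW$, and the analyst receives
$$
\mathcal D=\big(\mathbf X,\ \mathbf C_Y,\ \text{seed},\ \Phi^\top\mathbf YW\big).
$$
For each variable, either $k/T\to\kappa\in[0,1)$, or there is no compression, $k=T$ and $\kappa=1$. We assume that the codes have full column rank, since padding a code only adds information. We write $Z_X$ and $Z_Y$ for their orthonormalized versions, so that the last entry of $\mathcal D$ is equivalent to $Z_X^\top Z_Y$.

This class contains principal component regression, sparse PCA, random projections, and feature selection based on self covariances. It also contains regression of $\mathbf Y$ on the features of any neural network trained on $\mathbf X$. Some restriction on the second code is necessary: if $W$ could depend on $\mathbf Y$ itself, the digits of a single number could transmit all of $\mathbf Y$.

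A scheme *succeeds* if two things can be computed from $\mathcal D$:

- a test against the null model whose two error probabilities vanish;
- unit vectors whose overlaps with $v_x$ and $v_y$ both stay away from zero, as required in Ref. [1].

A scheme *fails* if every estimator has vanishing overlap with $v_x$ and with $v_y$, and the laws of $\mathcal D$ in the two models are mutually contiguous. Contiguity means that the same sequences of events have vanishing probability under both laws, so it rules out a reliable test.

We write $\langle M\rangle=T^{-1}\operatorname{tr}M$. Random limits are in probability, and "whp" means with probability tending to one. Formulas without a subscript apply to either variable.

## III. Results

### A. Self covariances below the transition

We first review what a single variable says about $u$. Given $u$, the columns of $\mathbf X$ are independent with law $\mathcal N(0,I+a^2q_X^{-1}uu^\top)$. With $\mathbf K_X=\mathbf X\mathbf X^\top/T$, the density is
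$$
p(\mathbf X\mid u)\propto\exp\Big[-\frac T2\operatorname{tr}\mathbf K_X+\frac T2\,\frac{a^2}{q_X+a^2}\,u^\top\mathbf K_Xu\Big]. \tag{4}
$$
Define
$$
\mathbf F_X=\Big(z-\frac{a^2}{q_X+a^2}\mathbf K_X\Big)^{-1},
$$
where $z$ is fixed by $\mathbf F_X\succ0$ and $\langle\mathbf F_X\rangle=1$. The posterior of $u$ given $\mathbf X$ is the Bingham distribution $\mathrm{Bing}(\mathbf F_X)$, whose density on the sphere is proportional to $\exp(-\frac T2u^\top\mathbf F_X^{-1}u)$. The eigenvalues of $\mathbf F_X$ describe the weak bias of bulk components toward a subcritical spike, an effect known from Ref. [11].

To describe these eigenvalues, let $\rho=q^{-1/2}$, and for $|r|\le1$ define the probability measure
$$
\mu_r(d\phi)=\frac2\pi\,\frac{\sin^2\phi\;d\phi}{1+r^2-2r\cos\phi},\qquad 0\le\phi\le\pi .
$$
The Marchenko–Pastur law of $\mathbf K$ is the law of $q+1+2\sqrt q\cos\phi$ under $\mu\equiv\mu_{-\rho}$. There are no outliers, since $\theta<1$ [4]. At $z=1+a^2$, the corresponding eigenvalue of $\mathbf F$ is
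$$
f(\phi)=\frac{1+\rho\theta}{1+\theta^2-2\theta\cos\phi}.
$$
Expansion in Chebyshev polynomials gives $\int(1+\theta^2-2\theta\cos\phi)^{-1}d\mu_r=(1-r\theta)^{-1}$. Together with partial fractions, this yields
$$
f\mu=\frac{\theta\mu_\theta+\rho\mu}{\theta+\rho},\qquad \int f\,d\mu=1,\qquad \int f^2d\mu=\frac1{1-\theta^2}. \tag{5}
$$
The middle identity shows that indeed $z\to1+a^2$. Thus the spectrum of $\mathbf F$ converges to the law of $f$, and whp it is bounded away from zero and infinity.

### B. The threshold of an arbitrary scheme

For a code $Z$, we keep the block of $\mathbf F$ that the code spans and average the rest:
$$
G=Z^\top\mathbf FZ,\qquad \bar f=\frac{T-\operatorname{tr}G}{T-k},\qquad \bar{\mathbf F}=ZGZ^\top+\bar f\,(I-ZZ^\top). \tag{6}
$$
If $k=T$, then $\bar{\mathbf F}=\mathbf F$. The *strength* and the *transfer function* of the code are
$$
s=\langle\bar{\mathbf F}^2\rangle-1,\qquad h(\eta)=\frac1{\langle(\eta+\bar{\mathbf F}^{-1})^{-1}\rangle}-1-\eta .
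$$
By the Nevanlinna representation of a reciprocal Stieltjes transform, $h(\eta)=\text{const}-\int(\eta+x)^{-1}d\pi(x)$, where $\pi$ is a finite positive measure on the convex hull of the spectrum of $\bar{\mathbf F}^{-1}$. Hence $h$ is nondecreasing, concave, and bounded above. Also $h(0)=0$ and $h'(0)=s$. The equations
$$
\eta_Y=h_X(\eta_X),\qquad \eta_X=h_Y(\eta_Y) \tag{7}
$$
therefore have a unique positive solution if $s_Xs_Y>1$. Otherwise we set $\eta_X=\eta_Y=0$.

Let $\hat u$ be the top eigenvector of
$$
H=2I-\bar{\mathbf F}_X^{-1}-\bar{\mathbf F}_Y^{-1}.
$$
Define a unit vector $\hat v_x$ and a number $\Omega_x$ by
$$
\hat v_x\propto\mathbf X^\top\mathbf F_XZ_XG_X^{-1}Z_X^\top\hat u,\qquad
\Omega_x=\frac{a^2\,\eta_X}{(q_X+a^2)^2\,T}\operatorname{tr}\!\big[Z_X^\top\mathbf K_X\mathbf F_X^2Z_X\,(I+\eta_XG_X)^{-1}\big],
$$
and similarly for $Y$. The analyst can compute these quantities and the spectrum of $H$. Indeed, $\mathcal D$ determines $(Z_X,Z_Y)$ up to a common rotation, and the remaining factors for $Y$ are functions of $\mathbf C_Y$ and $W$.

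**Theorem 1.** *Assume Eq. (3), fix $\varepsilon>0$, and consider any reduction scheme.*

*(i) If $s_Xs_Y\le1-\varepsilon$ whp, the scheme fails.*

*(ii) If $s_Xs_Y\ge1+\varepsilon$ whp, the scheme succeeds. The top eigenvalue of $H$ tends to $1$, while in the null model it stays below a constant less than $1$ whp. Moreover, $(\hat v_x\cdot v_x)^2=\Omega_x+o(1)$, where $\Omega_x$ is bounded away from zero whp. No unit vector computed from $\mathcal D$ has squared overlap with $v_x$ above $\Omega_x+o(1)$. The same holds for $v_y$.*

The proof is in Appendices A–D. Its main step shows that, up to contiguity, any code acts as if $\mathbf F$ had been replaced by $\bar{\mathbf F}$. Equation (7) has the form of state evolution for vector approximate message passing [12]. An outlier pinned at $1$ also appears for uncompressed Wigner views [13].

### C. The best code

We call a code *extreme* if it consists of the $m$ top and the $k-m$ bottom eigenvectors of $\mathbf K$, for some $0\le m\le k$. These are normalized scores of principal components with nonzero variance, so an extreme code is a linear projection chosen from the self covariance. Define
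$$
S(\kappa)=\frac{\theta^2}{1-\theta^2}-\min_{\mathcal I}\int_{\mathcal I}(f-f_{\mathcal I})^2\,d\mu . \tag{8}
$$
The minimum is over intervals $\mathcal I\subset[0,\pi]$ with $\mu(\mathcal I)=1-\kappa$, and $f_{\mathcal I}$ is the mean of $f$ on $\mathcal I$. The second term is zero when $\kappa=1$.

**Theorem 2.** *Assume Eq. (3).*

*(i) In any scheme, the code of $X$ can be replaced by an extreme code of the same dimension without decreasing $s_X$ or $\Omega_y$. The same holds with the variables exchanged.*

*(ii) If $S_X(\kappa_X)S_Y(\kappa_Y)<1$, every scheme with these dimensions fails. If $S_X(\kappa_X)S_Y(\kappa_Y)>1$, a scheme with two extreme codes succeeds.*

*Proof.* Part (i) is trivial for $k=T$, so let $k<T$. Let $f_1\ge\dots\ge f_T$ and $g_1\ge\dots\ge g_k$ be the eigenvalues of $\mathbf F$ and $G$. By Cauchy interlacing,
$$
f_j\ge g_j\ge f_{j+T-k}.
$$
Let $m$ be the number of $g_j$ that exceed $\bar f$, and let $\bar{\mathbf F}^*$ be the matrix (6) for the extreme code with this $m$. We claim that
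$$
\operatorname{tr}\psi(\bar{\mathbf F})\le\operatorname{tr}\psi(\bar{\mathbf F}^*) \tag{9}
$$
for every differentiable convex $\psi$. Both matrices have trace $T$, so we may subtract from $\psi$ its tangent at $\bar f$. Then $\psi$ vanishes at $\bar f$ and is monotone on either side of this minimum. Hence
$$
\operatorname{tr}\psi(\bar{\mathbf F})=\sum_{j\le k}\psi(g_j)\le\sum_{j\le m}\psi(f_j)+\sum_{m<j\le k}\psi(f_{j+T-k})\le\operatorname{tr}\psi(\bar{\mathbf F}^*).
$$

Taking $\psi(x)=x^2$ shows that $s_X$ does not decrease. Taking $\psi(x)=-x/(1+\eta x)$ shows that $h_X(\eta)$ does not decrease for any $\eta\ge0$. Then neither does $\eta_Y$, the largest fixed point of $h_X\circ h_Y$. Since $\Omega_y$ is increasing in $\eta_Y$, part (i) follows.

An extreme code discards $T-k$ consecutive eigenvalues, and its strength is
$$
\langle\mathbf F^2\rangle-1-\frac1T\sum_{j\ \text{discarded}}(f_j-\bar f)^2 .
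$$
By Sec. III A, the maximum of this expression over $m$ converges to $S(\kappa)$. Part (ii) now follows from Theorem 1. ∎

Mixtures of principal and minor components were proposed for density estimation by Welling, Agakov, and Williams [14], who also found that the discarded components are consecutive. The minor components are sometimes necessary here. Suppose that $q>1$ and that $\ell=1-\kappa$ is small. Ordinary PCA discards the soft lower edge of the spectrum. There $f$ varies by order $\ell^{2/3}$, so the loss in Eq. (8) is of order $\ell^{7/3}$. An interval inside the bulk loses only $O(\ell^3)$.

### D. How many dimensions are needed

Without compression, $S(1)=\theta^2/(1-\theta^2)$, and Theorem 2 reproduces Eq. (2). An SDR method reaches this threshold with a single dimension, namely the weighted joint component. For IDR the situation is different in two ways.

First, $f$ is not constant on any interval, so $S(\kappa)<S(1)$ for every $\kappa<1$. No scheme that discards a fixed fraction of either variable reaches Eq. (2).

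Second, we have $s=T^{-1}\operatorname{tr}(G-I)^2+(1-k/T)(\bar f-1)^2$. Also $|f-1|\le f(0)$, and $|\bar f-1|=|\operatorname{tr}(G-I)|/(T-k)$. Therefore
$$
S(\kappa)\le\frac{\kappa}{1-\kappa}\,\frac{(1+\rho\theta)^2}{(1-\theta)^4}. \tag{10}
$$
In particular, **under Eq. (3), every scheme with $k_X=o(T)$ fails, even if the code of $X$ is nonlinear and $Y$ is not compressed.**

A small positive fraction nevertheless helps considerably. Take the same $q$, $\theta$, and $\kappa$ for both variables, set $1-\theta=\gamma\kappa^{1/4}$, and let $\kappa\to0$. The top components have $\phi=O(\kappa^{1/3})$, so $f=f(0)(1+o(1))$ on all of them, and Eq. (10) is asymptotically tight. Thus $S\to(1+\rho)^2/\gamma^4$, and the best threshold is
$$
\theta=1-\big(\sqrt{1+\rho}+o(1)\big)\,\kappa^{1/4}.
$$

### E. Comparison with the joint and cross covariances

Finally, consider the usual pipeline. We keep the top components, $\phi\le\phi_0$, of each variable and find the leading canonical variates $z_X,z_Y$ of the two codes. We then estimate the signal directions by the loadings $\mathbf X^\top z_X$ and $\mathbf Y^\top z_Y$. Appendix E shows that this succeeds if $\tilde s_X\tilde s_Y>1$, where
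$$
\tilde s=\frac{(\nu-\kappa)^2}{\kappa(1-\kappa)},\qquad \kappa=\mu([0,\phi_0])\in(0,1),\qquad \nu=\int_0^{\phi_0}f\,d\mu .
$$
Both $\kappa$ and $\nu$ follow from Eq. (5) and
$$
\mu_r([0,\phi_0])=\frac{(1+r^2)\phi_0+2r\sin\phi_0-2(1-r^2)\arctan\big(\frac{1+r}{1-r}\tan\frac{\phi_0}2\big)}{2\pi r^2}.
$$

We take the aspect ratios that Ref. [1] uses to display the advantage of the cross covariance:

| | $q$ | $\theta$ | $\phi_0$ | $\kappa$ | $\nu$ | $\tilde s$ |
|---|---|---|---|---|---|---|
| $X$ | 1 | 0.75 | $\pi/4$ | 0.02492 | 0.1602 | 0.754 |
| $Y$ | 20 | 0.85 | 0.4 | 0.00891 | 0.1223 | 1.455 |

Here $\tilde s_X\tilde s_Y\approx1.096$, so PCA followed by CCA succeeds. None of the covariance matrices studied in Ref. [1] has a top outlier:

- The self covariances have none, because $\theta_X,\theta_Y<1$.
- The joint covariance needs $a^2+b^2>\sqrt{q_X+q_Y}$ [4]. The two sides are $4.551$ and $4.583$. (This BBP value is more favorable to the joint method than the one printed in Appendix B of Ref. [1].)
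- The cross covariance needs $(1+a^2/q_X)(1+b^2/q_Y)-1$ to exceed the positive root of $r^3-1.1r-0.1$. This is Theorem 2.1 of Ref. [5], with the latent correlation taken to one. The two numbers are $1.083$ and $1.092$.

## IV. Discussion

In this model, the advantage of SDR over IDR is a gap in dimension. Below the self thresholds and above Eq. (2), SDR needs one dimension, while IDR needs a number proportional to $T$. A nonlinear code for one variable does not reduce that number. This answers the question of Ref. [1] about nonlinear compression, in the case where the other variable is treated linearly and the codes are compared by their cross covariance.

The preference for SDR cannot be extended to all IDR methods. Components inside the bulk carry usable information, and a few percent of them can be enough to outperform the unweighted joint and cross covariances.

We have not treated the critical case $s_Xs_Y=1$, oversampled variables, or colored noise. The proof also relies on the isotropy of the priors. For a non-Gaussian latent variable, or for two nonlinear codes of limited precision, our lower bound need not apply.

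## Appendix A: Reduction to a flattened model

Below, $c$ and $C$ are positive constants that may change from line to line, and $i\in\{X,Y\}$. A symmetric matrix is *admissible* if its trace is $T$ and its spectrum lies in $[1/C,C]$. If $F$ is admissible, so is the matrix $\bar F$ built from it by Eq. (6).

**Conditioning.** Write $\mathbf X=\sqrt T\,V_X\Lambda_X^{1/2}E_X^\top$. Here $\Lambda_X$ and $E_X$ hold the nonzero eigenvalues of $\mathbf C_X$ and their eigenvectors, with a fixed sign convention, and $V_X\in O(T)$. Let $F_X=V_X^\top\mathbf F_XV_X$, which is a diagonal function of $\Lambda_X$. By Eq. (4), $\mathbf C_X$ is independent of $u$. Given both, $V_X$ has density proportional to $\exp(-\frac T2u^\top V_XF_X^{-1}V_X^\top u)$ with respect to Haar measure. The same holds for $Y$.

We condition on $\sigma=(\mathbf X,\mathbf C_Y,\text{seed})$, which has the same law in both models. This fixes $F_i$ and the frames $Q_i=V_i^\top Z_i$. For $Y$, the reason is that $V_Y^\top\mathbf YW=\sqrt T\Lambda_Y^{1/2}E_Y^\top W$.

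Next, we multiply $u$, $V_i$, and $Z_i$ by one independent Haar matrix, keeping their names. This changes neither $Z_X^\top Z_Y$ nor the vectors $w_i=V_i^\top u$. Whatever the original $V_X$ was, the rotated triple has density
$$
p(u,V_X,V_Y\mid\sigma)\propto\exp\Big(-\frac T2\sum_iu^\top V_iF_i^{-1}V_i^\top u\Big). \tag{A1}
$$
In particular, $w_i\sim\mathrm{Bing}(F_i)$ independently. In the null model, $V_X$ and $V_Y$ are independent Haar matrices. We give the analyst the rotated frames $Z_i=V_iQ_i$, which together with $\sigma$ determine $\mathcal D$. The encoder now enters only through the fixed matrices $Q_i$.

There are sets of values of $\sigma$, of probability tending to one, on which the spectral limits of Sec. III A hold uniformly and the assumed bound on $s_Xs_Y$ holds. It suffices to prove Theorem 1 along every deterministic sequence from these sets, and we may pass to subsequences. This also applies to contiguity: by Markov's inequality, an event of vanishing probability has vanishing conditional probability for most $\sigma$.

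**Lemma 1.** *Let $F$ be admissible and $w\sim\mathrm{Bing}(F)$. Let $Q$ be a $T\times k$ orthonormal frame with $k\le(1-c)T$, and let $G=Q^\top FQ$.*

*(a) The law of $\sqrt TQ^\top w$ is at most $C$ times $\mathcal N(0,G)$, and the two laws are mutually contiguous.*

*(b) If $|e|\le1$ and $e$ is conditionally independent of $w$ given $Q^\top w$, then $\mathbb E\,[e\cdot(w-FQG^{-1}Q^\top w)]^2\le C/T$.*

*(c) $w^\top F^{-1}w\to1$.*

*Proof.* We use the standard representation [15] of $\sqrt Tw$ as $\xi\sim\mathcal N(0,F)$ conditioned on $|\xi|^2=T$.

Let $\zeta$ be any Gaussian vector in $\mathbb R^T$ whose covariance has at least $cT$ nonzero eigenvalues, all in $[1/C,C]$. Whatever its mean, the characteristic function of $|\zeta|^2$ at $r$ has modulus at most $(1+4r^2/C^2)^{-cT/4}$. Hence the density of $|\zeta|^2$ is at most $C/\sqrt T$.

If also $|\mathbb E\zeta|^2\le2T$, then the variance of $|\zeta|^2$ is of order $T$ and every higher cumulant is $O(T)$. The central limit theorem and dominated Fourier inversion give a local limit theorem. For fixed $M$ and large $T$, the density is therefore at least $c(M)/\sqrt T$ within $M\sqrt T$ of the mean.

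These bounds apply to $\xi$. They also apply to $\xi$ conditioned on up to $k+1$ linear functionals, since the conditional covariance is the inverse of a compression of $F^{-1}$.

(a) Let $y=Q^\top\xi$, and let $p$ denote the density of $|\xi|^2$. The density ratio in question is $p(T\mid y)/p(T)$, which is at most $C$. It is at least $c(M)$ whenever $\big|\mathbb E[|\xi|^2\mid y]-T\big|\le M\sqrt T$. By Chebyshev's inequality, this event has Gaussian probability at least $1-C/M^2$.

(b) After conditioning on auxiliary randomness, we may take $e=e(y)$. Put $\Delta=e\cdot(\xi-FQG^{-1}y)$. Given $y$, this is a centered Gaussian of variance at most $C$. Conditioning on $|\xi|^2=T$ multiplies the law of $(y,\Delta)$ by $p(T\mid y,\Delta)/p(T)\le C$.

(c) Split an eigenbasis of $F$ into two halves. Apply (a) and the Gaussian law of large numbers to each half. ∎

**Flattening.** Define the *flattened model* by Eq. (A1) with $\bar F_i$ in place of $F_i$, where $\bar F_i$ is built from $F_i$ and $Q_i$. In both the true and the flattened model, the density of $(u,Z_X,Z_Y)$ depends only on the two independent vectors $Z_i^\top u=Q_i^\top w_i$. Since $Q_i^\top F_iQ_i=Q_i^\top\bar F_iQ_i$, Lemma 1(a) makes both laws of each vector contiguous to the same Gaussian. For $k_i=T$ they are equal. Thus *the true and flattened laws of $(u,Z_X,Z_Y)$ are mutually contiguous*, and limits in probability transfer between them.

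**Signal directions.** Given $(\mathbf X,\mathbf Y,u)$, the vector $v_x$ is Gaussian with mean $\frac a{q_X+a^2}E_X\Lambda_X^{1/2}w_X$ and covariance at most $I/N_X$. Under Eq. (A1), $w_X$ is conditionally independent of $(u,Z_X,Z_Y)$ given $Q_X^\top w_X$. By Lemma 1(b), every unit vector $e$ computed by the analyst therefore satisfies
$$
e\cdot v_x=\frac a{q_X+a^2}\,e\cdot J_XZ_X^\top u+o(1),\qquad J_X=E_X\Lambda_X^{1/2}F_XQ_XG_X^{-1}. \tag{A2}
$$
For $k_X=T$, this holds without the lemma. Note that $\hat v_x\propto J_XZ_X^\top\hat u$. The same statements hold for $Y$.

## Appendix B: The bulk spectrum of $H$

We now work in the flattened model. Put
$$
A_i=I-V_i\bar F_i^{-1}V_i^\top,\qquad B_i=Z_iJ_i^\top J_iZ_i^\top .
$$
These matrices are bounded functions of $Z_i$, and $A_i\preceq(1-c)I$. We have $H=A_X+A_Y$, and the joint density is proportional to $\exp(\frac T2u^\top Hu)$.

Pass to a subsequence along which the normalized traces of all polynomials in $(A_i,B_i)$ converge. Realize the limits as two free pairs $(\mathsf A_i,\mathsf B_i)$, and let $h_i$ and $s_i$ denote the limiting quantities. We use three published results.

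1. Bounded families of matrices with convergent moments become asymptotically free when one family is conjugated by an independent Haar orthogonal matrix [16].
2. The norm of a polynomial in independent GOE matrices converges to the norm of the same polynomial in free semicircular elements [17].
3. Subordination [18]: suppose that $\omega_X,\omega_Y$ are large and $\langle(\omega_i-\mathsf A_i)^{-1}\rangle=1/t$ for both $i$. Then, for $\mathsf M\in\{1,\mathsf B_i\}$,
$$
\big\langle\mathsf M\,(\omega_X+\omega_Y-t-\mathsf A_X-\mathsf A_Y)^{-1}\big\rangle=\big\langle\mathsf M\,(\omega_i-\mathsf A_i)^{-1}\big\rangle . \tag{B1}
$$

For $t$ in a neighborhood of $[1,\infty)$, define $\omega_i(t)=1+\eta_i(t)>1-c$ by $\langle(\omega_i-\mathsf A_i)^{-1}\rangle=1/t$. Equivalently, $1+\eta_i+h_i(\eta_i)=t$. Let
$$
K(t)=\omega_X(t)+\omega_Y(t)-t .
$$
Each $\eta_i(t)$ is the inverse of an increasing concave function, so $K$ is convex. Also $K(t)\to\infty$ as $t\to\infty$, and
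$$
K(1)=1,\qquad K'(1)=\frac{1-s_Xs_Y}{(1+s_X)(1+s_Y)} .
$$
Let $t_*$ be the largest root of $K(t)=1$. Then $t_*=1$ if $s_Xs_Y<1$, and $t_*>1$ if $s_Xs_Y>1$. In both cases $K'(t_*)>0$. The numbers $\eta_i(t_*)$ solve Eq. (7), and since the root is simple they are the limits of the finite-$T$ solutions. Fix $t_0$ slightly below $t_*$, and write $K(t_0)=1-4\delta$ with $\delta>0$.

**Lemma 2.** *We have $\mathsf A_X+\mathsf A_Y\le1-4\delta$. In the null model, $\lambda_1(H)\le1-3\delta$ whp. In the flattened model, the latter bound holds for the compression $H'$ of $H$ to $u^\perp$.*

*Proof.* The first claim is a known type of bound for free sums [19], and we include the argument. In the free product Hilbert space, let $\mathsf P_i$ project onto the words that do not begin with the letter $i$, including the empty word. On the $i$th factor, the Cauchy–Schwarz inequality shows that $\omega_i(t)-\mathsf A_i$ dominates $t$ times the projection onto the vacuum. Hence $\omega_i(t)-\mathsf A_i\ge t\mathsf P_i$. Since $\mathsf P_X+\mathsf P_Y\ge1$, we get $\mathsf A_X+\mathsf A_Y\le K(t)$.

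For matrices we use the coupling idea of Ref. [20]. In the null model, the eigenbases of $A_X$ and $A_Y$ can be taken to be those of two independent GOE matrices $\mathbf G_i$, with eigenvalues in the same order. Shift the quantile function of $\mathsf A_i$ slightly upward and to the left, continue it by $1-c$, cap it at $1-c$, and smooth it. Composing with the semicircle distribution function gives a continuous $\varphi_i\le1-c$ with $A_i\preceq\varphi_i(\mathbf G_i)$ whp. The limiting law of $\varphi_i(\mathbf G_i)$ is as close as we wish to that of $\mathsf A_i$.

By Ref. [17] and polynomial approximation, the top eigenvalue of $\sum_i\varphi_i(\mathbf G_i)$ converges to the edge of the corresponding free sum. By the first paragraph, that edge exceeds $K(t_0)$ by an arbitrarily small amount at most.

In the flattened model, condition on $u$. The compressions of $A_X$ and $A_Y$ to $u^\perp$ are independent and orthogonally invariant. By interlacing, their ordered eigenvalues are bounded above by those of $A_i$. The same argument applies. ∎

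By interlacing, $\lambda_2(H)\le1-3\delta$ whp in the flattened model. Compression to $u^\perp$ is a perturbation of rank at most two, so $(A_X,B_X)$ and $(A_Y,B_Y)$ are asymptotically free in both the flattened and the null model.

For $t\ge t_*$, the point $K(t)\ge1$ lies above the spectrum of $\mathsf A_X+\mathsf A_Y$. Thus Eq. (B1) extends analytically from large $t$ down to $t_*$. Let $\chi$ be a bounded continuous function equal to $1/(1-x)$ for $x\le1-3\delta$. We obtain
$$
\langle\chi(H)\rangle\to1/t_*,\qquad \langle B_i\chi(H)\rangle-\langle B_i(1+\eta_i-A_i)^{-1}\rangle\to0 . \tag{B2}
$$

## Appendix C: Overlaps

**Lemma 3.** *Let $H$ and $\Gamma$ be random matrices of bounded norm, with $H$ symmetric. Suppose that, given them, $u$ has density proportional to $\exp(\frac T2u^\top Hu)$ on the sphere. If $u^\top Hu\to0$, then*
$$
D(u)\equiv u^\top(I-H)\Gamma u-\langle\Gamma\rangle\to0 .
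$$

*Proof.* The tangent field $\zeta=\Gamma u-(u^\top\Gamma u)u$ has divergence $\operatorname{tr}\Gamma-Tu^\top\Gamma u$. Hence
$$
\operatorname{div}\zeta+Tu^\top H\zeta=-T\big[D+(u^\top Hu)(u^\top\Gamma u)\big].
$$
The divergence theorem, applied to $D\zeta\,e^{Tu^\top Hu/2}$, gives
$$
\mathbb ED^2=T^{-1}\,\mathbb E[\nabla D\cdot\zeta]-\mathbb E\big[D\,(u^\top Hu)(u^\top\Gamma u)\big].
$$
All factors are bounded, so both terms vanish. ∎

In the flattened model, $u^\top A_iu=1-w_i^\top\bar F_i^{-1}w_i\to0$ by Lemma 1(c). So Lemma 3 applies whenever $\Gamma$ is a bounded function of $(Z_X,Z_Y)$.

Let $\Pi=I-\hat u\hat u^\top$, and take $\Gamma=\chi(H)\Pi M\Pi$, where $M$ is any bounded function of $(Z_X,Z_Y)$. Since $(I-H)\chi(H)\Pi=\Pi$ whp, we obtain
$$
u^\top\Pi M\Pi u=\langle M\chi(H)\rangle+o(1). \tag{C1}
$$
With $M=I$, Eqs. (B2) and (C1) give
$$
(u\cdot\hat u)^2\to1-1/t_* .
$$
With $M=ee^\top$, they show that every bounded vector $e$ computed by the analyst satisfies
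$$
u\cdot e=(u\cdot\hat u)(\hat u\cdot e)+o(1). \tag{C2}
$$

Next, apply Lemma 3 to $A_i$ alone, with $\Gamma=(I-A_i)^{-1}B_i$. This gives $u^\top B_iu=\langle B_i(I-A_i)^{-1}\rangle+o(1)$. Substitute $u=(u\cdot\hat u)\hat u+\Pi u$ on the left. The cross term vanishes by Eq. (C2). Using Eqs. (C1) and (B2), we find
$$
\begin{aligned}
(u\cdot\hat u)^2\,\hat u^\top B_i\hat u&=\big\langle B_i\big[(I-A_i)^{-1}-(1+\eta_i-A_i)^{-1}\big]\big\rangle+o(1)\\
&=\frac{\eta_i}T\operatorname{tr}\big[Q_i^\top\Lambda_iF_i^2Q_i\,(I+\eta_iG_i)^{-1}\big]+o(1).
\end{aligned} \tag{C3}
$$

All these limits transfer to the true model. There, Eqs. (A2) and (C2) show that every unit estimator $e$ satisfies
$$
e\cdot v_x=\frac a{q_X+a^2}\,(u\cdot\hat u)\;e\cdot J_XZ_X^\top\hat u+o(1).
$$

If $s_Xs_Y<1$, then $u\cdot\hat u\to0$, so every overlap vanishes.

If $s_Xs_Y>1$, the leading term is largest in magnitude for $e=\hat v_x$. By Eq. (C3), its square is then $\Omega_x+o(1)$. To see that $\Omega_x\ge c$, note that $\eta_X(t_*)>0$. Also $s_X\ge c$, which forces $k_X\ge cT$ by the argument leading to Eq. (10). The trace in Eq. (C3) is at least a constant times the sum of the $k_X$ smallest eigenvalues of $\Lambda_X$. This sum is of order $T$, because the Marchenko–Pastur law has no atom at zero for $q\ge1$. The same applies to $Y$.

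Finally, Lemma 3 with $\Gamma=\hat u\hat u^\top$ gives $(1-\lambda_1(H))(u\cdot\hat u)^2\to0$, so $\lambda_1(H)\to1$. With Lemma 2, this proves Theorem 1(ii).

## Appendix D: Contiguity below the threshold

For a single sample covariance, contiguity below the BBP threshold was proved in Ref. [21] by contour integration. Here we deduce it from the absence of an outlier. Let $s_Xs_Y<1$, and let $\mathbb P$ and $\mathbb Q$ be the flattened and the null laws of $(Z_X,Z_Y)$.

First, $\lambda_1(H)\le1-2\delta$ whp under $\mathbb P$. Indeed, on the event $\lambda_1(H)>1-2\delta$, the eigenvalue equation shows that the component of $\hat u$ in $u^\perp$ is
$$
(u\cdot\hat u)\,(\lambda_1-H')^{-1}(I-uu^\top)Hu .
$$
By Lemma 2, its norm is at most $C|u\cdot\hat u|/\delta$ whp. This is incompatible with $|\hat u|=1$, since $u\cdot\hat u\to0$.

Now define
$$
\mathcal G=\big\{H:\ \|H\|\le C,\ \ \lambda_1(H)\le1-2\delta,\ \ \langle(1-\delta-H)^{-1}\rangle\ge1\big\}.
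$$
By Eq. (B2), the limiting Stieltjes transform of $H$ equals $1$ at the point $1$, so it exceeds $1$ at $1-\delta$. Thus $\mathcal G$ holds whp under both laws.

The likelihood ratio is
$$
L(H)=\text{const}\cdot\int e^{Tu^\top Hu/2}\,du .
$$
Its logarithm is convex in $H$, with gradient $\frac T2\mathbb E[uu^\top\mid H]$. For $H\in\mathcal G$, there is $z\ge1-\delta$ for which $(z-H)^{-1}$ is admissible, and the posterior of $u$ is $\mathrm{Bing}((z-H)^{-1})$. Lemma 1(a) with $k=1$ gives $\|\mathbb E[uu^\top\mid H]\|\le C/T$. The gradient therefore has Frobenius norm at most $C\sqrt T$ on $\mathcal G$.

By convexity, $\log L$ is $C\sqrt T$-Lipschitz on $\mathcal G$. Let $\ell$ be an extension to all symmetric matrices with the same Lipschitz constant. Under $\mathbb Q$, $H$ is a Lipschitz function of two independent Haar matrices. We may take them in $SO(T)$, since changing the sign of an eigenvector does not change $A_i$. A function with Lipschitz constant $\Lambda$ on $SO(T)^2$ is sub-Gaussian with variance parameter $C\Lambda^2/T$ [22]. Therefore
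$$
\mathbb E_{\mathbb Q}\,e^{r(\ell-\mathbb E_{\mathbb Q}\ell)}\le e^{Cr^2}\qquad\text{for all real }r .
$$

The mean of $\ell$ is bounded on both sides. Markov's inequality for $L$ gives $\mathbb Q(\ell\le\log4)\ge\frac12$, so $\mathbb E_{\mathbb Q}\ell\le C$. Also $\mathbb E_{\mathbb Q}e^\ell\ge\mathbb P(\mathcal G)\ge\frac12$, so $\mathbb E_{\mathbb Q}\ell\ge-C$.

It follows that $\mathbb E_{\mathbb Q}[L^2;\mathcal G]\le C$. Thus every event $\mathcal A$ satisfies
$$
\mathbb P(\mathcal A)\le\mathbb P(\mathcal G^c)+C\sqrt{\mathbb Q(\mathcal A)} .
$$
It also follows that $\log L$ is tight under $\mathbb Q$, which gives contiguity in the other direction. Since the true and flattened laws are mutually contiguous, this completes the proof of Theorem 1(i). ∎

## Appendix E: PCA followed by CCA

CCA uses only the projectors $P_i=Z_iZ_i^\top$. The law of $(u,P_X,P_Y)$ is determined by the laws of $|Q_i^\top w_i|^2=1-|Q_{i,\perp}^\top w_i|^2$, where $Q_{i,\perp}$ is a complementary frame. We can therefore flatten twice, applying Lemma 1(a) first to $Q_i$ and then to $Q_{i,\perp}$.

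Up to contiguity, this replaces $F_i$ by a matrix with two eigenvalues. They tend to $\nu_i/\kappa_i>1$ on the code and to $(1-\nu_i)/(1-\kappa_i)$ on its complement. The limiting strength of this matrix is $\tilde s_i$, and now
$$
H=d_XP_X+d_YP_Y+\text{const}\cdot I,\qquad d_X,d_Y>0 .
$$
The top eigenvector of $H$ lies in the plane of the leading canonical pair, with $P_i\hat u\propto z_i$. The top eigenvalue is an increasing function of the leading canonical correlation.

Suppose that $\tilde s_X\tilde s_Y>1$, and apply Appendices B and C with $B_i=P_i$. They show that the leading canonical correlation separates from its null value. By Eq. (C2) and the first line of Eq. (C3), the unit vectors $z_i$ satisfy
$$
(u\cdot z_i)^2=(u\cdot\hat u)^2|P_i\hat u|^2+o(1)\ge c\quad\text{whp}.
$$

It remains to check the loadings in the original model. Fix the sign so that $u\cdot z_X>0$, and condition on $(\mathbf X,u)$. The law of $\mathbf Y$ is invariant under rotations of the range of $P_X$ that fix $P_Xu$. The part of $z_X$ orthogonal to $P_Xu$ thus has a uniform direction in a space of dimension $k_X-1$. Therefore
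$$
z_X^\top\mathbf K_Xu=(u\cdot z_X)\,\frac{u^\top P_X\mathbf K_Xu}{|P_Xu|^2}+o(1)\ge c\quad\text{whp},
$$
because $P_X\mathbf K_X\succeq cP_X$. By the conditional law of $v_x$ in Appendix A, the normalized loading $\mathbf X^\top z_X/|\mathbf X^\top z_X|$ has overlap
$$
\frac a{q_X+a^2}\,\frac{z_X^\top\mathbf K_Xu}{(z_X^\top\mathbf K_Xz_X)^{1/2}}+o(1)
$$
with $v_x$, and this stays away from zero. The same argument applies to $Y$. ∎
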